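# Bregman Distances for Deep Linear Neural Networks at Random Weights: The Exact Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman proximal gradient (BPG) method trains a deep linear network with a constant step size, given a kernel for which the loss is smooth adaptable. The kernels of Mukkamala et al. grow rapidly with the depth, and those authors asked for numerically stable ones. We determine, up to polynomial factors, how small a kernel can be at Gaussian initialization. For $N$ square layers of width $d\ge N^2$, the mean curvature of every valid $C^2$ kernel exceeds that of the loss by a factor of at least $2^N/(256N^3)$. For $d\ge N^4$ and normalized data, an explicit kernel attains $O(N2^N)$, whereas the original kernels lose more than $d^N$. For orthogonally invariant layers with a continuous, normalized singular value profile, the optimal base in the large width limit is the squared numerical radius of a layer. It equals one only for orthogonal layers. Finally, we consider weight decay, normalized data and targets of rank at most $d/400$. With high probability at large width, BPG then needs $\Omega(2^N/N^4)$ iterations from a Gaussian start to approach a critical point, for every kernel that is a sum of convex, homogeneous, rotation invariant terms.

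## 1 Introduction

The squared loss $g$ of a deep linear neural network (DLNN) has no globally Lipschitz gradient. BPG replaces this property by the convexity of $h-g$ and $h+g$ for a suitable kernel $h$ [2, 3, 4]. The method then descends without line search, and the length of its steps is governed by the curvature of $h$.

Mukkamala, Westerkamp, Laude, Cremers and Ochs [1] found such kernels for every depth $N$. Their kernels are polynomials of degree $2N$ in the norm of the weights. They note that these can become very large, and pose the construction of numerically stable Bregman distances as an open problem. A natural test of stability is whether the kernel is comparable in size to the loss at the weights where training starts. Wide Gaussian layers look favorable for this test, since they preserve the norm of a signal on average.

**Key contribution.** We show that no kernel passes this test at Gaussian weights, and we find the exact exponential rate. The table lists the ratio of the mean curvature of the kernel to that of the loss.

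| Kernel | Ratio | Conditions |
|---|---|---|
| The kernels of [1] | $\ge (2N-1)(Nd)^N/N!$ | none |
| Any function of the layers' Frobenius norms | $\ge (d-1)^N/(2Nd)$ | none |
| Any function of the layers' singular values | $\ge c\,4^N/N^{5/2}$ | $d\to\infty$ |
| **Any $C^2$ kernel** | $\ge 2^N/(256N^3)$ | $d\ge N^2$ |
| **The kernel of Section 3.2** | $\le CN2^N$ | $d\ge N^4$, normalized data |

The lower bound comes from convexity. On average, a kernel is at least as large at a random point as at any conditional expectation of that point. We construct a conditional expectation of the Gaussian layers in which all layers are aligned, each with gain close to $\sqrt2$. The loss there is of order $2^N$, up to polynomial factors.

We also show that the cost cannot be confined to a few layers: for $d\ge CN^5$, only $O(\log N)$ layers can have a polynomial ratio. Section 3.3 determines the rate for other orthogonally invariant initializations. Section 4 turns the bound into an iteration lower bound for the L2-regularized problem of [1] with low rank targets, for a class of kernels that contains both theirs and ours.

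### 1.1 Related Work

**Kernels for factorization problems.** Kernels based on norms were developed for matrix factorization in [5] and for polynomial objectives in [6]. The Gram kernels of [7] use finer spectral information in the quartic case. The closest work is [1]. These papers give sufficient conditions on a kernel. We know of no published lower bound at random weights that applies to all kernels.

**Lower bounds for Bregman methods.** Oracle lower bounds for relatively smooth convex problems appear in [8, 9], and trapping near spurious stationary points is studied in [10]. There the kernel is prescribed or is part of the hard instance. Here the loss is fixed, and the kernel may be chosen as favorably as possible.

**Initialization of deep linear networks.** Gradient descent from Gaussian weights can take time exponential in the depth when the network is narrow [11, 12]. For the unregularized loss, this obstruction disappears when the hidden layers are wide enough [13]. The obstruction found here persists as $d\to\infty$.

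**Tools.** Convex functions that control a given function were related to martingales in [14]. Our coupling adapts the tridiagonalization of Gaussian matrices [15] to a chain of matrices. A related comparison between balanced multi-species spin glasses and a single species model is proved in [16]. The numerical radius of a large complex Ginibre matrix tends to $\sqrt2$ [17]. The first bound of Lemma 14 is a case of Berger's power inequality [18].

## 2 Bregman Proximal Minimization at Random Weights

Let $N,d\ge2$. The weights are $W=(W_1,\dots,W_N)$ with $W_i\in\mathbb R^{d\times d}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and set $\|W\|_F^2=\sum_i\|W_i\|_F^2$ and $\|W\|_\infty=\max_i\|W_i\|$. The letters $c,C$ denote positive absolute constants. For data $X,Y\in\mathbb R^{d\times n_T}$ with $X\ne0$, the loss is
$$g(W)=\tfrac12\|\Pi(W)X-Y\|_F^2,\qquad \Pi(W)=W_1\cdots W_N .$$
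We call the data *normalized* if $XX^T=I$ and $\|Y\|\le1$. This is assumed only where stated.

### 2.1 Admissible Kernels

For differentiable $\phi$, let $D_\phi(U,W)=\phi(U)-\phi(W)-\langle\nabla\phi(W),U-W\rangle$.

**Definition 1.** A $C^1$ function $h$ on the weight space is an *admissible kernel* if $h-g$ and $h+g$ are convex.

This is the $L$-smad property of [4], with $L$ absorbed into $h$. It implies that $h$ is convex and that $D_h\ge|D_g|$. The kernel may depend on $X$ and $Y$ in any way.

Except in Section 3.3 and Appendix C, $G=(G_1,\dots,G_N)$ has independent $\mathcal N(0,1/d)$ entries.

**Definition 2.** The *overhead* of a $C^2$ kernel in layer $i$ is
$$\kappa_i(h)=\frac{\mathbb E\operatorname{tr}\nabla^2_{W_i}h(G)}{\mathbb E\operatorname{tr}\nabla^2_{W_i}g(G)} .$$

The denominator equals $\mathbb E\|G_1\cdots G_{i-1}\|_F^2\;\mathbb E\|G_{i+1}\cdots G_NX\|_F^2=d\|X\|_F^2$. The ratio in the introduction is therefore $\frac1N\sum_i\kappa_i(h)$.

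The group $O(d)^{N+1}$ acts on the weights by $(O\cdot W)_i=O_{i-1}W_iO_i^T$. This action preserves the law of $G$. We call a function *invariant* if the action leaves it unchanged.

### 2.2 Bregman Proximal Gradient

For the L2-regularized objective $\Psi=g+\frac\mu2\|\cdot\|_F^2$ with $\mu>0$, a BPG step of size $\lambda_k>0$ is determined by
$$\nabla h(W^{k+1})=\nabla h(W^k)-\lambda_k\big(\nabla g(W^k)+\mu W^{k+1}\big).\tag{2.1}$$
If $h$ is admissible and $\lambda_k\le1$, the step minimizes a majorant of $\Psi$ that is exact at $W^k$. Hence $\Psi(W^{k+1})\le\Psi(W^k)$.

## 3 Bregman Distances for Randomly Initialized DLNN

### 3.1 Lower Bounds for All Kernels

**Theorem 3.** *Let $h$ be admissible, and in (i) and (ii) let $h$ be $C^2$.*

*(i) If $d\ge N^2$, then $\sum_{i=1}^N\kappa_i(h)\ge 2^N/(256N^2)$.*

*(ii) If $d\ge CN^5$, then every set $\mathcal I$ of at least two layers satisfies $\sum_{i\in\mathcal I}\kappa_i(h)\ge c\,2^{|\mathcal I|}/N^4$.*

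*(iii) If $d\ge N^2$ and the data are normalized, then $D_h(G,0)\ge d\,(c\,2^N/N^2-1)$ with probability at least $1-e^{-d/(5000N^2)}$.*

Appendices A.3 and A.4 contain the proof.

The layers in (ii) need not be consecutive. Thus, for $B\ge1$, at most $\log_2B+5\log_2N+C$ layers have overhead below $B$. Part (iii) shows that the large distances are typical; for comparison, $\mathbb E D_g(G,0)=d/2$ for normalized data. Parts (i) and (ii) hold for any variance of the weights, since a change of variance amounts to rescaling $X$.

The kernels of [1] contain the term $\frac{(2N-1)N^N}{2\,N!}\|X\|_F^2(\|W\|_F^2/N)^N$. The Hessian of $(\|W\|_F^2/N)^N$ is at least $2(\|W\|_F^2/N)^{N-1}I$, so Jensen's inequality gives $\kappa_i\ge(2N-1)(Nd)^N/N!$. The next result shows that better coefficients cannot close the gap to Theorem 3.

**Proposition 4.** *Let $h$ be admissible and $C^2$. If $h$ depends only on the norms $\|W_i\|_F$, then $\sum_i\kappa_i(h)\ge(d-1)^N/(2d)$. If it depends only on the singular values of the layers, then $\sum_i\kappa_i(h)\ge\frac1{2(N+1)}\binom{2N}N-o(1)$ as $d\to\infty$ with $N$ fixed.*

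This is proved in Appendix A.1.

### 3.2 A Kernel with the Optimal Rate

By Proposition 4, an optimal kernel must see how neighboring layers are aligned. Let $A(W)$ be the weighted adjacency matrix of the network. It is symmetric of size $n=(N+1)d$, with blocks indexed by $0,\dots,N$. Its $(i-1,i)$ block is $W_i$, its $(i,i-1)$ block is $W_i^T$, and all other blocks vanish. Put
$$w(W)=\tfrac12\|A(W)\|,\qquad \Lambda(t)=N\big(32\|X\|^2t^{2N-2}+8\|YX^T\|\,t^{N-2}\big).$$
For $r>0$, let $\bar r=e^{3/N}r$ and $p=2\lceil2N\log n\rceil$, and define
$$\Phi(W)=\frac1{\bar r^2}\left(\frac{(\operatorname{tr}A(W)^p)^{2/p}}4+\frac{\|W\|_F^2}{N^2d}\right),\qquad 
h_r(W)=\Lambda(\bar r)\left(\frac{\|W\|_F^2}2+\frac{N^2d\,\bar r^2}{2p}\,\Phi(W)^p\right).$$

**Theorem 5.** *The kernel $h_r$ is admissible and $C^2$, and for all $W$,*
$$\Lambda(\bar r)\,I\preceq\nabla^2h_r(W)\preceq\Lambda(\bar r)\Big(1+\big(w(W)/r\big)^{2p-2}\Big)I.\tag{3.1}$$
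*There is an absolute constant $C_0$ with the following property. If $d\ge N^4$, the data are normalized and $r=\sqrt2(1+C_0/N)$, then for every $i$,*
$$\kappa_i(h_r)\le\mathbb E\|\nabla^2h_r(G)\|\le CN2^N .$$

See Appendix B for the proof. Since $h_r$ is strongly convex and $C^2$, it meets the requirements on the kernel in the convergence theorems quoted in [1].

### 3.3 Other Initializations

Let $\sigma:[0,1]\to[0,\infty)$ be continuous and nondecreasing, with $\int_0^1\sigma^2=1$. In this subsection,
$$G_i=O_i\operatorname{diag}\big(\sigma(1/d),\dots,\sigma(d/d)\big)O_i',$$
where all $O_i,O_i'$ are independent Haar orthogonal matrices. As $d\to\infty$, a layer converges in the sense of free probability to $\mathsf a=\mathsf u\mathsf b$. Here $\mathsf u$ is a Haar unitary, free from a positive element $\mathsf b$ with quantile function $\sigma$ [21]. The numerical radius of $\mathsf a$ is
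$$\omega=\tfrac12\|\mathsf a+\mathsf a^*\|.$$
The law of $G$ has no density, so we compare the distances themselves:
$$\Delta_{N,d}=\inf_{h\text{ admissible}}\frac{\mathbb E D_h(G,0)}{\mathbb E D_g(G,0)} .$$

**Theorem 6.** *We have $\omega\ge1$, with equality if and only if $\sigma\equiv1$. For each $\varepsilon\in(0,1)$ there is $\alpha=\alpha(\sigma,\varepsilon)>0$ such that, for every $N$ and every sequence of normalized data,*
$$\alpha(\omega-\varepsilon)^{2N}\le\liminf_{d\to\infty}\Delta_{N,d}\le\limsup_{d\to\infty}\Delta_{N,d}\le CN^2\omega^{2N}.$$

The proof is in Appendix C. The Gaussian profile has $\omega=\sqrt2$. Within this family, only orthogonal initialization admits Bregman distances with subexponential overhead.

## 4 Iteration Complexity of BPG

A large mean curvature does not by itself make a particular trajectory slow. We prove slowness for the following class.

**Definition 7.** A kernel is *standard* if, up to an additive constant, it is a finite sum of $C^1$ convex invariant functions, each positively homogeneous of some degree at least $2$.

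The kernels of [1] and the kernels $h_r$ are standard. There is no upper bound on the degrees or on the number of terms.

**Theorem 8.** *Let $d\ge5N^2$ and $0<\mu\le1$, and let the data be normalized with $\operatorname{rank}Y\le d/400$. Let $h$ be admissible and standard, and run (2.1) from $W^0=G$ with $\lambda_k\le1$. With probability at least $1-CN^2/d$, for all $k\le c\,2^N/N^4$,*
$$\|W^k-W\|_\infty>\tfrac1{200}\quad\text{for every }W\text{ with }\|\nabla\Psi(W)\|_\infty\le10^{-7}\mu/N^3 .$$
*The same holds for arbitrary positive step sizes that do not increase $\Psi$, as long as $\sum_{j<k}\lambda_j\le c\,2^N/N^4$.*

In particular, these iterates are neither approximately stationary nor close to a critical point. Euclidean gradient flow, by contrast, satisfies $\int_0^\infty\|\nabla\Psi\|_F^2\,dt\le\Psi(G)$. With the same probability, it therefore reaches this gradient tolerance within time $CN^7d/\mu^2$.

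The base $2$ in Theorem 8 cannot be increased, as the case $Y=0$ shows.

**Proposition 9.** *Let $d\ge N^4$, $XX^T=I$ and $Y=0$, so that $0$ minimizes $\Psi$. Run (2.1) from $G$ with the kernel from the second part of Theorem 5 and a constant step $\lambda\le1$. The expected number of $k\ge1$ with $\|W^k\|_F>\varepsilon$ is at most $CN^2d\,2^N/(\lambda\mu\varepsilon^2)$.*

Both results are proved in Appendix D.

## 5 Discussion of BPG Variants

**Backtracking.** A line search may accept steps longer than smooth adaptability certifies. Under the assumptions of Theorem 8, it can give a polynomial iteration count only by accepting steps that are exponentially longer.

**Inertia.** The results of Section 3 concern the kernel alone, so they apply to the distances used by CoCaIn BPG [24]. Theorem 8 does not cover its extrapolation step.

**No regularization.** Without weight decay, the data can be fitted by moving a single layer, and Theorem 3 allows a few layers to have small overhead. We claim no iteration lower bound in that case.

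**Orthogonal weights.** If $\|W\|_\infty\le1$, then $w(W)\le1$. For normalized data, the Hessian of $h_1$ at such weights has norm at most $CN$ and condition number at most $2$, at every width.

**Cost of a step.** A step with $h_r$ is a smooth strongly convex problem. We have no closed form for it comparable to the updates of [1].

## Conclusion and Extensions

For wide Gaussian layers and normalized data, the overhead of the kernels of [1] can be reduced to $2^N$, up to polynomial factors in $N$, and no further. The rate is set by the numerical radius of a layer. It remains open to determine the polynomial factors, and to decide whether Proposition 9 extends to nonzero targets.

# Appendix

## A Lower Bounds at Gaussian Weights

### A.1 Convexity and Symmetrization

We use the following standard facts [22]. If $\xi\sim\mathcal N(0,I/d)$ in any dimension and $F$ is 1-Lipschitz, then for $t\in\mathbb R$ and $u\ge0$,
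$$\operatorname{Var}F(\xi)\le\tfrac1d,\qquad \mathbb E e^{t(F-\mathbb EF)}\le e^{t^2/(2d)},\qquad \mathbb P(F\le\mathbb EF-u)\le e^{-du^2/2}.\tag{A.1}$$
If $\phi\ge0$ is convex and $C^2$ with $\phi(0)=0$, then
$$d\,\mathbb E\phi(\xi)\le d\,\mathbb E\langle\nabla\phi(\xi),\xi\rangle=\mathbb E\operatorname{tr}\nabla^2\phi(\xi).\tag{A.2}$$
The equality needs no growth condition. It follows from the divergence theorem on centered balls and Tonelli's theorem, because both integrands are nonnegative. Taking $\phi=D_h(\cdot,0)$ gives
$$\textstyle\sum_i\kappa_i(h)\ge\mathbb E D_h(G,0)/\|X\|_F^2.\tag{A.3}$$

Since $\nabla g(0)=0$, we have $D_g(W,0)=\frac12\|\Pi(W)X\|_F^2-\langle Y,\Pi(W)X\rangle$. Averaging $D_h\ge D_g$ over a Haar element $O$ of $O(d)^{N+1}$ yields
$$\mathbb E_O D_h(O\cdot W,0)\ge\frac{\|X\|_F^2}{2d}\,\|\Pi(W)\|_F^2 .\tag{A.4}$$

Let $P_m$ be the projection onto the first $m$ coordinates, and let $\mathbf P_m=(P_m,\dots,P_m)$. An *$m$-frame* is a $d\times m$ matrix with orthonormal columns.

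**Lemma 10.** *Let $\phi\ge0$ be convex and invariant, and let $\gamma\ge0$. Suppose that integrable random weights $W$ and random $m$-frames $U_0,\dots,U_N$ satisfy $\mathbb E\operatorname{tr}(U_{i-1}^TW_iU_i)\ge\gamma m$ for all $i$. Then $\mathbb E\phi(W)\ge\phi(\gamma\mathbf P_m)$. If the law of $W$ is invariant, then every admissible $h$ also satisfies*
$$\mathbb E D_h(W,0)\ge\frac{m}{2d}\,\gamma^{2N}\|X\|_F^2 .\tag{A.5}$$

*Proof.* Fix an outcome and put $\gamma_i=\operatorname{tr}(U_{i-1}^TW_iU_i)/m$. By invariance, we may assume that each $U_j$ consists of the first $m$ coordinate vectors. Let $O_j=\operatorname{diag}(Q,\epsilon_jI_{d-m})$, with one Haar matrix $Q\in O(m)$ and independent random signs $\epsilon_j$. The average of $O\cdot W$ is $(\gamma_1P_m,\dots,\gamma_NP_m)$, so
$$\phi(W)\ge\phi(\gamma_1P_m,\dots,\gamma_NP_m).$$
The right side is convex in $(\gamma_1,\dots,\gamma_N)$. It is even in each $\gamma_i$, because the group can change the sign of a single layer. It is therefore nondecreasing in each $|\gamma_i|$, and Jensen's inequality proves the first claim. For (A.5), take $\phi$ to be the left side of (A.4). ∎

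*Proof of Proposition 4.* In both cases $h$ is invariant and even, so $D_h(\cdot,0)=h-h(0)$. The value $h(G)$ is unchanged if each $G_i$ is replaced by $\|G_i\|_FP_1$ in the first case, or by its diagonal matrix of ordered singular values in the second. Let $S$ be the mean of the replacement. Jensen's inequality, (A.3) and (A.4) give $\sum_i\kappa_i(h)\ge\operatorname{tr}S^{2N}/(2d)$.

In the first case, $(\mathbb E\|G_i\|_F)^2\ge d-1$ by (A.1). In the second, the Marchenko–Pastur law and Fatou's lemma give $\liminf_d\operatorname{tr}S^{2N}/d\ge\frac1{N+1}\binom{2N}N$. ∎

### A.2 A Coupling That Aligns the Layers

Fix positive definite $d\times d$ matrices $B_0,\dots,B_k$. For $0\le j\le k$ and $1\le s\le d$, let the vectors $\xi_j^s,\eta_j^s\sim\mathcal N(0,I_d/d)$ and the scalars $\zeta_j^s\sim\mathcal N(0,1/d)$ be independent. Starting from $R_j^0=I$, define
$$z_j^s=R_j^{s-1}\xi_j^s,\qquad q_j^s=\frac{R_j^{s-1}B_jz_j^s}{\|R_j^{s-1}B_jz_j^s\|},\qquad R_j^s=R_j^{s-1}-q_j^s(q_j^s)^T .$$
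Almost surely, $q_j^1,\dots,q_j^d$ is an orthonormal basis, and $R_j^s$ projects onto the complement of its first $s$ vectors. For $1\le i\le k$, put
$$\Gamma_i=\sum_{s=1}^d\zeta_i^s\,q_{i-1}^s(q_i^s)^T+\frac1{\sqrt2}\sum_{s=1}^{d-1}\Big(R_{i-1}^s(\xi_{i-1}^{s+1}+\eta_{i-1}^{s+1})(q_i^s)^T+q_{i-1}^s(\xi_i^{s+1}-\eta_i^{s+1})^TR_i^s\Big).$$

**Lemma 11.** *All entries of $\Gamma_1,\dots,\Gamma_k$ are independent $\mathcal N(0,1/d)$ variables. Conditioning on all the vectors $\xi_j^s$ gives*
$$Z_i:=\mathbb E[\Gamma_i\mid\xi]=\frac1{\sqrt2}\sum_{s=1}^{d-1}\Big(z_{i-1}^{s+1}(q_i^s)^T+q_{i-1}^s(z_i^{s+1})^T\Big).\tag{A.6}$$

*Proof.* Formula (A.6) holds because the $q_j^s$ and $R_j^s$ depend only on $\xi$.

Let $\mathcal F_s$ be generated by the $\xi_j^t,\eta_j^t$ with $t\le s$ and the $\zeta_j^t$ with $t<s$. Let $T_i^s$ be the sum of the terms of $\Gamma_i$ with summation index at least $s$. We claim that, given $\mathcal F_s$, the tuple $(T_i^s)_i$ has the law of $(R_{i-1}^{s-1}G_i'R_i^{s-1})_i$, where the $G_i'$ are fresh independent Gaussian layers. The case $s=1$ is the assertion of the lemma.

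The claim is clear for $s=d$. Assume it for $s+1$. The conditional law of $(T_i^{s+1})_i$ depends only on the $R_j^s$, which are $\mathcal F_s$-measurable. Given $\mathcal F_s$, this tuple is therefore independent of $(\zeta^s,\xi^{s+1},\eta^{s+1})$. The vectors $(\xi_j^{s+1}\pm\eta_j^{s+1})/\sqrt2$ are independent $\mathcal N(0,I/d)$, and each is used at most once. So the three terms of index $s$, together with $T_i^{s+1}$, have the joint law of the four blocks of $R_{i-1}^{s-1}G_i'R_i^{s-1}$ under the splitting $R_j^{s-1}=q_j^s(q_j^s)^T+R_j^s$, independently over $i$. ∎

For integers $\ell\ge2$ and $m\ge1$ with $m\ell\le d$, define
$$\gamma(\ell,m)=\sqrt2\Big(1-\frac1\ell\Big)\Big(1-\frac{m\ell}d\Big)^{1/2},\qquad\delta=\frac1{50N},\qquad\pi_0=e^{-d\delta^2/2}.$$

**Lemma 12.** *Let $\gamma=\gamma(\ell,m)$.*

*(a) One can couple $G$ with $m$-frames so that $\mathbb E\operatorname{tr}(U_{i-1}^TG_iU_i)\ge\gamma m$ for all $i$.*

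*(b) Let $F\ge0$ be convex, and let $t$ be the least number with $\mathbb P(F(G)\le t)\ge\pi_0$. Then $\mathbb P(F(G)<t)\le\pi_0$, and $K=\{F\le t\}$ contains a point within Frobenius distance $\delta$ of the orbit of $\gamma\mathbf P_m$.*

*Proof.* (a) Take $k=N$, $B_j=I$ and $G=\Gamma$ in Lemma 11. Then $z_j^s=\|z_j^s\|q_j^s$, and (A.1) gives $\mathbb E\|z_j^s\|\ge(1-s/d)^{1/2}$. Split $\{1,\dots,m\ell\}$ into $m$ intervals $J$ of length $\ell$, and let $U_j$ have the columns $\ell^{-1/2}\sum_{s\in J}q_j^s$. These frames depend only on $\xi$, so $G_i$ may be replaced by $Z_i$ in the expected trace. By (A.6), each of the $m(\ell-1)$ pairs $s,s+1$ in a common interval contributes at least $\sqrt2\,\ell^{-1}(1-m\ell/d)^{1/2}$.

(b) The first claim follows from the choice of $t$. The function $\operatorname{dist}(\cdot,K)$ is convex and 1-Lipschitz, and it vanishes at $G$ with probability at least $\pi_0$. Hence $\mathbb E\operatorname{dist}(G,K)\le\delta$ by (A.1). Part (a) and Lemma 10, applied to $\phi(W)=\mathbb E_O\operatorname{dist}(O\cdot W,K)$, give $\phi(\gamma\mathbf P_m)\le\delta$. ∎

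### A.3 Proof of Theorem 3(i) and (iii)

Take $m=\lfloor d/N^2\rfloor$ and $\gamma=\gamma(N,m)\ge\sqrt2(1-1/N)^{3/2}$. Since $(1-1/N)^N\ge1/4$,
$$\gamma\ge\frac12,\qquad m\gamma^{2N}\ge\frac{d\,2^N}{128N^2}.\tag{A.7}$$
Part (i) now follows from Lemma 12(a), (A.5) and (A.3).

For (iii), apply Lemma 12(b) to $F=D_h(\cdot,0)$. It gives $W$ with $F(W)\le t$, and $W'$ in the orbit of $\gamma\mathbf P_m$ with $\|W-W'\|_F\le\delta$. By telescoping,
$$\|\Pi(W)-\Pi(W')\|_F\le N\delta(\gamma+\delta)^{N-1}\le\gamma^N/2 .$$
Thus $\|\Pi(W)\|_F\ge\gamma^N\sqrt m/2$. As $\|YX^T\|_F\le\sqrt d$,
$$t\ge D_g(W,0)\ge\tfrac12\|\Pi(W)\|_F^2-\sqrt d\,\|\Pi(W)\|_F\ge\tfrac1{16}m\gamma^{2N}-d .$$
Together with (A.7), this proves (iii). ∎

### A.4 Proof of Theorem 3(ii)

**Lemma 13.** *Let $d\ge4N$, let $F$ be a product of $r\le N$ independent Gaussian layers, and let $S=FF^T$. Then $\mathbb E\operatorname{tr}S=d$, $\operatorname{Var}(\operatorname{tr}S)\le2r^2$ and $\mathbb E\operatorname{tr}S^2\le(2r+1)d$.*

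*Proof.* One more factor turns $S$ into $\sum_a\lambda_ax_ax_a^T$, where the $\lambda_a$ are the eigenvalues of $S$ and the $x_a\sim\mathcal N(0,I/d)$ are independent. This preserves the mean trace. For $u_r=\mathbb E(\operatorname{tr}S)^2/d^2$ and $v_r=\mathbb E\operatorname{tr}S^2/d$, it gives
$$u_{r+1}=u_r+2v_r/d^2,\qquad v_{r+1}=u_r+(1+1/d)v_r,\qquad u_0=v_0=1 .$$
Induction yields $u_r\le1+2r^2/d^2$ and $v_r\le2r+1$. ∎

**Step 1: Reduction to a product of conditional means.** Let $\mathcal I=\{i_1<\dots<i_k\}$ and write
$$\Pi(G)X=F_0G_{i_1}F_1\cdots G_{i_k}F_k .$$
The $F_j$ are products of the remaining layers, and $F_k$ includes $X$. Condition on these layers. For $0<j<k$, take the polar decomposition $F_j=Q_jB_j$, and set $B_0=B_k=Q_k=I$. By Lemma 11, we may realize $G_{i_j}=\Gamma_jQ_j^T$.

Let $G^{\mathcal I}$ be $G$ with the layers in $\mathcal I$ set to zero. Since $k\ge2$, we have $\nabla g(G^{\mathcal I})=0$. Put $M=Z_1B_1Z_2\cdots B_{k-1}Z_k$. Jensen's inequality given $\xi$ and the remaining layers, followed by $D_h\ge D_g$, shows that
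$$\mathbb E D_h(G,G^{\mathcal I})\ge\mathbb E\big[\tfrac12\|F_0MF_k\|_F^2-\langle Y,F_0MF_k\rangle\big].$$
The matrices $F_0$, $M$ and $F_k$ are independent. Because $B_0=B_k=I$, the law of $M$ is invariant under left and right orthogonal multiplication. The right side therefore equals $\|X\|_F^2\,\mathbb E\|M\|_F^2/(2d)$. Applying (A.2) in the layers of $\mathcal I$, we obtain
$$\sum_{i\in\mathcal I}\kappa_i(h)\ge\frac{\mathbb E\|M\|_F^2}{2d}.\tag{A.8}$$

Lemma 13 gives $\sum_{0<j<k}\mathbb E\operatorname{tr}B_j^4\le2Nd$ and $\sum_{0<j<k}\operatorname{Var}(\operatorname{tr}B_j^2)\le2N^2$. By the Markov and Chebyshev inequalities, with probability at least $1/2$,
$$\operatorname{tr}B_j^2\ge(1-1/N)d\quad\text{and}\quad\operatorname{tr}B_j^4\le8Nd\qquad\text{for all }j .$$
Fix such matrices $B_j$. It suffices to prove that $\mathbb E\|M\|_F^2\ge cd\,2^k/N^4$ for them.

**Step 2: Expansion into walks.** Put $\bar M_{st}=\mathbb E[(q_0^s)^TMq_k^t]$, so that $\mathbb E\|M\|_F^2\ge\|\bar M\|_F^2$. Expand $M$ using (A.6). Each term of $(q_0^s)^TMq_k^t$ is a product of $k+1$ independent scalar factors, one for each $j$.

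Changing the sign of $\xi_j^s$ changes the signs of $z_j^s$ and $q_j^s$ and of no other such vector. So a factor has mean zero unless its two vectors have the same upper index. It follows that
$$\bar M_{st}=2^{-k/2}\sum\ \prod_{j=0}^k\chi_j ,$$
where the sum is over walks $s=s_0,s_1,\dots,s_k=t$ in $\{1,\dots,d\}$ with steps $\pm1$. To describe the weights $\chi_j$, let
$$a_j(s)=\mathbb E(q_j^s)^TB_jq_j^s,\qquad e_j(s)=\mathbb E(z_j^s)^TB_jz_j^s,\qquad b_j(s)=\mathbb E(q_j^s)^TB_jz_j^s=\mathbb E\|R_j^{s-1}B_jR_j^{s-1}\xi_j^s\|.$$
For $0<j<k$, the weight $\chi_j$ is $a_j(s_j)$ at a local minimum of the walk, $e_j(s_j)$ at a local maximum, and $b_j(s_j)$ otherwise. At the two ends it is $1$ or $b_j(s_j)$. All weights are positive.

**Step 3: Bounds on the weights.** If $R$ is an orthogonal projection of corank less than $s$, then
$$\|RB_jR\|_F^2\ge\operatorname{tr}B_j^2-2\operatorname{tr}\big((I-R)B_j^2\big)\ge\operatorname{tr}B_j^2-2(s\operatorname{tr}B_j^4)^{1/2}.$$
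Apply the variance bound in (A.1) given $R_j^{s-1}$, and use $\|B_j\|^2\le(\operatorname{tr}B_j^4)^{1/2}$. For $s\le T:=\lfloor d/(288N^3)\rfloor$, this gives
$$b_j(s)^2\ge\frac{\operatorname{tr}B_j^2-3(s\operatorname{tr}B_j^4)^{1/2}}d\ge1-\frac3{2N}=:\beta^2 .$$
By Cauchy–Schwarz, $a_j(s)e_j(s)\ge\beta^2$. Both factors are at most $H:=(8Nd)^{1/4}$. Hence $\theta_j(s):=\log(a_j(s)/\beta)$ satisfies
$$|\theta_j(s)|\le\log(H/\beta),\qquad\log e_j(s)\ge\log\beta-\theta_j(s).$$

**Step 4: Averaging over walks.** Choose $s_0$ uniformly from $\{k+1,\dots,T-k\}$, a set of size $\ell\ge cd/N^3$, and take independent fair steps. This walk stays in $\{1,\dots,T\}$. At time $j$, it has a local minimum at $s$ with probability $\frac14\mathbb P(s_{j-1}=s+1)$, and a local maximum at $s$ with probability $\frac14\mathbb P(s_{j-1}=s-1)$.

The law of $s_{j-1}$ is a mixture of uniform laws on intervals of length $\ell$. The absolute differences of these two probabilities therefore sum over $s$ to at most $1/\ell$. So the mean of $\log\chi_j$ is at least $\log\beta-\ell^{-1}\log(H/\beta)$. By Jensen's inequality,
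$$\sum_{s=k+1}^{T-k}\sum_t\bar M_{st}\ge\ell\,2^{k/2}\beta^{k+1}(\beta/H)^{k/\ell}\ge c\,\ell\,2^{k/2},$$
where the last step uses $d\ge CN^5$. This sum has at most $\ell(k+1)$ nonzero terms. Cauchy–Schwarz gives $\|\bar M\|_F^2\ge c\,\ell\,2^k/(k+1)\ge cd\,2^k/N^4$, and (A.8) finishes the proof. ∎

## B Proof of Theorem 5

**Lemma 14.** *A product of $k$ consecutive layers has operator norm at most $2w(W)^k$. Consequently, $\|\nabla^2g(W)\|\le\Lambda(w(W))$.*

*Proof.* By continuity, we may assume $w=w(W)>0$. The empty product is trivial. For $k\ge1$, the $(a,a+k)$ block of any monic polynomial of degree $k$ in $A(W)$ is $W_{a+1}\cdots W_{a+k}$. The rescaled Chebyshev polynomial $2w^kT_k(x/(2w))$ is monic and bounded by $2w^k$ on $[-2w,2w]$. This proves the first claim.

Write $W_{<i}$ and $W_{>i}$ for the products before and after layer $i$. Then
$$\nabla^2g[H,H]=\Big\|\sum_iW_{<i}H_iW_{>i}X\Big\|_F^2+2\sum_{i<j}\big\langle(\Pi X-Y)X^T,\;W_{<i}H_iW_{i+1}\cdots W_{j-1}H_jW_{>j}\big\rangle .$$
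The first term is at most $16Nw^{2N-2}\|X\|^2\|H\|_F^2$. For the second, use $|\operatorname{tr}(H_iUH_jV)|\le\|H_i\|_F\|H_j\|_F\|U\|\|V\|$. Its absolute value is then at most $8Nw^{N-2}(2w^N\|X\|^2+\|YX^T\|)\|H\|_F^2$. ∎

**Admissibility.** Since $p$ is even, $(\operatorname{tr}A^p)^{1/p}$ is a Schatten norm. So $\Phi$ is convex and homogeneous of degree two. Away from $0$ it is smooth, with $\nabla^2\Phi\succeq2I/(N^2d\,\bar r^2)$. Hence $\Phi^p$ is $C^2$ everywhere, and
$$\nabla^2h_r\succeq\Lambda(\bar r)(1+\Phi^{p-1})I .$$
As $\Phi\ge(w/\bar r)^2$ and $p\ge N$,
$$\Lambda(w)\le\Lambda(\bar r)\max\{1,\Phi^{N-1}\}\le\Lambda(\bar r)(1+\Phi^{p-1}).$$
Lemma 14 now shows that $h_r\pm g$ are convex.

**The upper bound in (3.1).** The second derivative of $\operatorname{tr}A^p$ in a symmetric direction $E$ is at most $p(p-1)\|A\|^{p-2}\|E\|_F^2$. Since $t^{2/p}$ is concave, the second derivative of $(\operatorname{tr}A^p)^{2/p}$ is at most $2(p-1)\|E\|_F^2$. With $\|A(H)\|_F^2=2\|H\|_F^2$, this gives $\nabla^2\Phi\preceq(p/\bar r^2)I$. Because $\Phi\ge0$, it follows that $\|\nabla\Phi\|_F^2\le2p\Phi/\bar r^2$. The chain rule yields
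$$\nabla^2h_r\preceq\Lambda(\bar r)\big(1+p^2N^2d\,\Phi^{p-1}\big)I .$$
Next, $\|W\|_F^2\le2nw^2\le3Ndw^2$, so
$$\Phi\le(w/\bar r)^2(n^{2/p}+3/N)\le e^{-2/N}(w/r)^2 .$$
Finally, $4N\log n\le p\le5N\log n$ and $n\ge6$. Thus $p^2N^2d\,e^{-2(p-1)/N}\le25e\,n^{-4}\log^2n\le1$, which proves (3.1).

**Gaussian weights.** We use [19, Theorem 1.1]. Let $A$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians. Suppose their variances are at most $v_*$ and sum to at most $v$ in each row. Then, for $0<\varepsilon\le1/2$,
$$\mathbb E\|A\|\le(1+\varepsilon)\Big(2\sqrt v+6\sqrt{v_*\log n/\log(1+\varepsilon)}\Big).$$
Take $v=2$, $v_*=1/d$ and $\varepsilon=1/N$. For $d\ge N^4$, we get $\mathbb Ew(G)\le\sqrt2(1+C_0/N)=r$ with an absolute constant $C_0$, and also $p^2\le Cd$. The function $w$ is 1-Lipschitz. So (A.1) gives, for $0\le q\le2p$,
$$\mathbb E(w(G)/r)^q\le\mathbb E e^{q(w(G)-r)/r}\le e^{p^2/d}\le C.\tag{B.1}$$
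For normalized data, $\Lambda(\bar r)\le CN2^N$, and the denominator in Definition 2 is $d^2$. The theorem follows from (3.1) and (B.1). ∎

Integrating (3.1) along the segment from $0$ to $W$ also gives
$$\max\{D_{h_r}(W,0),D_{h_r}(0,W)\}\le\tfrac12\Lambda(\bar r)\big(1+(w(W)/r)^{2p-2}\big)\|W\|_F^2.\tag{B.2}$$

## C Proof of Theorem 6

Limits in this section are taken as $d\to\infty$ with $N$ fixed.

**The limiting adjacency operator.** Independent Haar orthogonal matrices converge strongly to free Haar unitaries. That is, normalized traces and operator norms of all $*$-polynomials with fixed matrix coefficients converge almost surely [20, Theorem 1.5 and Corollary 2.3].

We transfer this to our layers by the quantile coupling used in [20]. For a Haar orthogonal $Q$, the ordered eigenvalues of $Q+Q^T$ converge uniformly to the profile $-2\cos(\pi t)$. Let $\psi(x)=\sigma(\arccos(-x/2)/\pi)$. Up to an error $o(1)$ in operator norm, each layer can be realized as $O\psi(Q+Q^T)O'$ with three independent Haar matrices. By polynomial approximation of $\psi$, the layers converge strongly to free copies $\mathsf a_i$ of $\mathsf a$.

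Add an independent layer $G_0$ to $A(G)$ in block $(N,0)$, and its transpose in block $(0,N)$. Call this cyclic matrix $A^\circ$. We claim that the normalized trace of each diagonal block of $(A^\circ)^k$ tends to $\tau((\mathsf a+\mathsf a^*)^k)$, where $\tau$ is the limiting trace.

Expand both limits in free cumulants, as sums over words in $\{1,*\}^k$ and noncrossing partitions. The element $\mathsf a$ is R-diagonal, so only partitions whose blocks are even and alternating contribute [21, Lecture 15]. For $A^\circ$, a word describes a walk on the cycle. There are two further requirements: the walk must be closed, and the steps in each block must use a single edge.

Both requirements hold automatically. Every block has zero net displacement, so the walk is closed. The letters between two consecutive elements of a block form a union of blocks, so the second element crosses the same edge as the first, in reverse. The two sums are therefore equal.

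Let $\nu$ be the law of $\mathsf a+\mathsf a^*$. It is symmetric, and $2\omega$ is the largest point of its support. Since $\tau$ is faithful, $\|A^\circ\|\to2\omega$. The matrix $A(G)$ is the average of $A^\circ$ and its version with $G_0$ negated, and the latter has the same limiting norm. Hence $\limsup w(G)\le\omega$ almost surely.

**The value of $\omega$.** Lemma 14 now gives $\|\mathsf a_1\cdots\mathsf a_N\|\le2\omega^N$. Free positive elements $x,y$ of mean one satisfy $\tau(xyxy)=\tau(x^2)+\tau(y^2)-1$. By induction,
$$1+N\Big(\int_0^1\sigma^4-1\Big)=\tau\big(|\mathsf a_1\cdots\mathsf a_N|^4\big)\le16\,\omega^{4N}\qquad\text{for all }N .$$
So $\omega\ge1$, and $\omega>1$ unless $\sigma\equiv1$. If $\sigma\equiv1$, then $\mathsf a$ is unitary and $\omega=1$.

**Upper bound.** Take $r=\omega(1+1/N)$. Apply concentration of measure [22] on each of the finitely many components of $O(d)^{2N}$. It gives $\mathbb P(w(G)>r)\le e^{-c'd}$ for large $d$, where $c'>0$ depends on $N$ and $\sigma$. Since $w(G)\le\sigma(1)$ and $p=O(\log d)$, we get $\mathbb E(w(G)/r)^{2p-2}\le1+o(1)$.

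Moreover, $\|G\|_F^2=(1+o(1))Nd$ and $\mathbb E D_g(G,0)=(1+o(1))d/2$. So (B.2) gives $\limsup\Delta_{N,d}\le2N\Lambda(\bar r)\le CN^2\omega^{2N}$.

**Lower bound.** Choose a bounded continuous function $\varphi$ that vanishes below $2\omega-\varepsilon$ and has $\int\varphi^2d\nu=1$. Put $H=\sup|\varphi|$, and choose $\alpha\in(0,1)$ with $2\sigma(1)H^2\sqrt\alpha\le\varepsilon/4$. These choices do not depend on $N$.

Let $m=\lfloor\alpha d\rfloor$, and let $\Xi$ be an independent $n\times m$ matrix with independent $\mathcal N(0,1/d)$ entries. Split $V=\varphi(A^\circ)\Xi$ into $d\times m$ blocks $V_0,\dots,V_N$. Then $V_j^TV_j=\Xi^TM_j\Xi$, where $M_j=\varphi(A^\circ)E_j\varphi(A^\circ)$ and $E_j$ projects onto block $j$. We have $\operatorname{tr}M_j/d\to1$ boundedly, and $\|M_j\|_F^2\le H^4d$. A polar factor $U_j$ of $V_j$ is an $m$-frame with
$$\mathbb E\|U_j-V_j\|_F^2\le\mathbb E\|V_j^TV_j-I\|_F^2=m\,\mathbb E\Big(\frac{\operatorname{tr}M_j}d-1\Big)^2+\frac{m(m+1)}{d^2}\,\mathbb E\|M_j\|_F^2\le m\big(H^4\alpha+o(1)\big).$$

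By the choice of $\varphi$, we have $\operatorname{tr}(V^TA^\circ V)\ge(2\omega-\varepsilon)\|V\|_F^2$. Also $\mathbb E\|V_j\|_F^2=(1+o(1))m$. Cyclic symmetry therefore gives, for every $i$,
$$\mathbb E\operatorname{tr}(V_{i-1}^TG_iV_i)\ge m\big(\omega-\varepsilon/2-o(1)\big).$$
By Cauchy–Schwarz, replacing the $V_j$ by the $U_j$ changes the left side by at most $m(2\sigma(1)H^2\sqrt\alpha+o(1))$. So (A.5) applies with $\gamma=\omega-\varepsilon$ for large $d$, and this proves the lower bound. ∎

## D Iteration Bounds

### D.1 Approximately Stationary Points

Let $\mathcal S$ be the union of the orbits of the tuples $(S,\dots,S)$ with $0\preceq S\preceq I$ and $\operatorname{rank}S\le d/400$.

**Lemma 15.** *Under the assumptions of Theorem 8, let $\eta=10^{-7}/N^3$. If $\|\nabla\Psi(W)\|_\infty\le\mu\eta$, then $W$ is within $1/200$ of $\mathcal S$ in $\|\cdot\|_\infty$.*

*Proof.* Put $M=YX^T$, $\rho=\|W\|_\infty$ and $\Pi=\Pi(W)$. From $\nabla_ig=W_{<i}^T(\Pi-M)W_{>i}^T$ we get $W_i^T\nabla_ig=(\nabla_{i+1}g)W_{i+1}^T$. Hence
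$$\|W_i^TW_i-W_{i+1}W_{i+1}^T\|\le2\eta\rho .$$
Successive polar decompositions give a tuple $(S_1,\dots,S_N)$ of positive semidefinite matrices in the orbit of $W$. It satisfies $\|S_i^2-S_j^2\|\le2N\eta\rho$. By [23, Theorem X.1.1], $\|S_i-S_j\|\le\|S_i^2-S_j^2\|^{1/2}\le(2N\eta\rho)^{1/2}=:\epsilon$.

Next, $(\nabla_1\Psi)W_1^T=(\Pi-M)\Pi^T+\mu W_1W_1^T$. So every unit vector $x$ satisfies
$$\|\Pi^Tx\|^2+\mu\|W_1^Tx\|^2\le\|M^Tx\|\,\|\Pi^Tx\|+\mu\eta\|W_1^Tx\| .$$
On $\ker M^T$ this gives $\|W_1^Tx\|\le\eta$. Thus at most $d/400$ eigenvalues of $S_1$ exceed $\eta$. It also gives $\|\Pi\|^2\le\|\Pi\|+\eta^2/4$, so $\|\Pi\|\le1+\eta$.

If $\rho\ge1$, compare $S_1\cdots S_N$ with $S_j^N$, where $\|S_j\|=\rho$. This yields
$$\|\Pi\|\ge\rho^N-N\epsilon\rho^{N-1}\ge\rho^N\big(1-(2N^3\eta)^{1/2}\big).$$
In all cases, then, $\rho\le1.001$ and $\epsilon\le0.001$. Obtain $S$ from $S_1$ by setting the eigenvalues that are at most $\eta$ to zero and truncating the others at one. Then $\|S_i-S\|\le0.002$ for every $i$. ∎

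### D.2 Proof of Theorem 8

Drop the additive constant and write $h=\sum_ah_a$, where $h_a$ has degree $p_a\ge2$. Each $h_a$ is convex and even with $h_a(0)=0$, so it is nonnegative. By Euler's identity,
$$\mathcal E(W):=D_h(0,W)=\sum_a(p_a-1)h_a(W).$$
Thus $\mathcal E$ is convex and invariant, $\mathcal E(0)=0$, and $\mathcal E\ge h=D_h(\cdot,0)$. We show that $\mathcal E$ must drop by an exponentially large amount, while each step lowers it by a polynomial amount at most.

**The required drop.** Apply Lemma 12(b) to $\mathcal E$, and let $K=\{\mathcal E\le t\}$. Since $K$ is invariant, it contains a point within $\delta$ of $\gamma(\ell,m)\mathbf P_m$. Lemma 10, applied to this point with the coordinate frames, gives
$$\gamma'\mathbf P_m\in K\qquad\text{whenever }0\le\gamma'\le\gamma(\ell,m)-\delta .$$
We use this three times.

1. Take $\ell=N$ and $m=\lfloor d/N^2\rfloor$. By (A.4) and (A.7), $t\ge\frac m2(\gamma(N,m)-\delta)^{2N}\ge cd\,2^N/N^2$.

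2. Take $\ell=20$ and any $m\le d/400$. Then $\frac54\mathbf P_m\in K$. Every point of $\mathcal S$ is in the orbit of a convex combination of $0$ and such tuples $\mathbf P_m$. Hence $\frac54\mathcal S\subset K$.

3. Take $\ell=2$ and $m=\lfloor d/4\rfloor\ge0.21d$. Then $0.49\,\mathbf P_m\in K$, and Lemma 10 with $U_j=I$ gives $\frac1{10}\mathbf P_d\in K$. The orbit of $\mathbf P_d$ consists of all tuples of orthogonal matrices. By convexity, $K$ contains every $H$ with $\|H\|_\infty\le\frac1{10}$.

Suppose that $W=W'+H$ with $W'\in\mathcal S$ and $\|H\|_\infty\le1/100$. Then
$$\tfrac{10}9W=\tfrac89\big(\tfrac54W'\big)+\tfrac19(10H)\in K ,$$
so $\mathcal E(W)\le0.9t$. By Lemma 15, an iterate that violates the conclusion of the theorem has $\mathcal E(W^k)\le0.9t$.

**The drop per step.** Lemmas 12 and 13 and Chebyshev's inequality show that, with probability at least $1-CN^2/d$,
$$\mathcal E(G)\ge t,\qquad\|\Pi(G)\|_F^2\le2d,\qquad\|G\|_F^2\le2Nd .$$
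On this event, $\Psi(W^k)\le\Psi(G)\le3Nd$ for all $k$. Convexity of $h$ and (2.1) give
$$\mathcal E(W^{k+1})-\mathcal E(W^k)\ge\langle\nabla h(W^{k+1})-\nabla h(W^k),W^k\rangle=-\lambda_k\big(\langle\nabla g(W^k),W^k\rangle+\mu\langle W^{k+1},W^k\rangle\big).$$
Since $\Pi$ is homogeneous of degree $N$,
$$\langle\nabla g(W),W\rangle=N\langle\Pi X-Y,\Pi X\rangle\le N\big(3g(W)+\tfrac12\|Y\|_F^2\big).$$
Also $\|Y\|_F^2\le d$ and $\mu\langle W^{k+1},W^k\rangle\le2\Psi(G)$. Therefore
$$\mathcal E(W^k)\ge t-CN^2d\sum_{j<k}\lambda_j .$$
By item 1, this exceeds $0.9t$ whenever $\sum_{j<k}\lambda_j\le c\,2^N/N^4$. ∎

### D.3 Proof of Proposition 9

Let $W$ and $W^+$ be consecutive iterates, and let $\mathcal E=D_h(0,\cdot)$. By (2.1),
$$\mathcal E(W^+)-\mathcal E(W)=-\lambda\mu\|W^+\|_F^2-\lambda\langle\nabla g(W),W^+\rangle-D_h(W^+,W).$$
For $Y=0$, we have $\langle\nabla g(W),W\rangle=2Ng(W)\ge0$. Together with $D_g\le D_h$, this gives
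$$-\langle\nabla g(W),W^+\rangle\le g(W)-g(W^+)+D_h(W^+,W).$$
Since $\lambda\le1$, summing over the iterations yields
$$\lambda\mu\sum_{k\ge1}\|W^k\|_F^2\le\mathcal E(G)+g(G).$$
We have $\mathbb Eg(G)=d/2$. By (B.1), (B.2) and $\|G\|_F^2\le3Nd\,w(G)^2$, we also have $\mathbb E\,\mathcal E(G)\le CN^2d\,2^N$. Each counted iterate contributes more than $\lambda\mu\varepsilon^2$ to the left side, which proves the claim. ∎
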